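# A SHORT PROOF OF THE RELATIONSHIPS BETWEEN STRONG REGULARITY AND LIPSCHITZIAN LOCALIZATION IN VARIATIONAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns parametric generalized equations in Banach spaces. A theorem of Aragón Artacho and Mordukhovich relates strong metric regularity of the field to the existence of a single-valued Lipschitzian localization of the solution map. It gives exact bound estimates in both directions, under Lipschitzian and partial regularity assumptions on the base mapping and smallness conditions on the moduli. We prove this theorem without iterative processes, fixed point theorems, or variational principles. The passage from the solution map to the field follows from one elementary inequality, and the opposite passage is a special case of it after a change of variables. The estimates are unchanged, while the closed-graph assumption on the field and the separate continuity assumption on the base turn out to be unnecessary.

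**Keywords.** Variational analysis, parametric variational systems, generalized equations, strong metric regularity, partial metric regularity, Lipschitzian localization

## 1 Introduction

The subject of this paper is the *generalized equation*

$$0\in f(x,y)+Q(y)\tag{1.1}$$

with parameter $x\in X$, unknown $y\in Y$, single-valued *base* $f\colon X\times Y\to Z$, and set-valued *field* $Q\colon Y\rightrightarrows Z$, where $X,Y,Z$ are Banach spaces. This model goes back to Robinson [11] and covers variational inequalities and optimality systems; see [5, 10]. Its *solution map* is

$$S(x):=\{y\in Y\mid 0\in f(x,y)+Q(y)\}.\tag{1.2}$$

Aragón Artacho and Mordukhovich [2, Theorem 4.1] proved two assertions, each with an exact bound estimate and under a smallness condition on the moduli:

- If $f$ is Lipschitzian in $y$ and metrically regular in $x$, each uniformly in the other variable, then a single-valued Lipschitzian localization of $S$ forces $Q$ to be strongly regular.
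- If $f$ is Lipschitzian, then strong regularity of $Q$ yields such a localization of $S$.

The proof in [2] first obtains the set-valued version of each assertion, relying on [1, Theorem 5.1] and the Lyusternik–Graves technique of that paper, and then excludes multivaluedness. The second assertion also has a short classical proof by the contraction principle; see [11] and [5, Section 5F]. That proof does not transfer directly to the first assertion, since $f(\cdot,y)$ need not be injective and the natural fixed point mapping is then set-valued. Durea and Strugariu [7] extended the results leading from the field to the solution map and referred to [1, 2] for the converse. Their openness theorem for compositions can supply the solvability part of that converse when applied to $x\mapsto f(x,s(x))$, where $s$ localizes $S$. It is proved by Ekeland's principle in [6] and by an iterative process in [8]. Another tool based on Ekeland's principle is the general regularity criterion in [9].

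We prove the Lipschitz estimate for $Q^{-1}$ *before* proving that $Q^{-1}$ has any values near the reference point. This estimate keeps all approximate solutions in the right neighborhood and makes every minimizing sequence a Cauchy sequence. One correction step then suffices for existence, so no iterates have to be constructed, localized, or summed. The estimate, the correction step, and the passage to the limit all come from the single inequality (3.7) below. Finally, the second assertion is the first one applied to another generalized equation.

Several ingredients are borrowed. Lemma 3.1 is a variant of [2, Theorem 3.5], which we prove directly. Our Step 1 is the uniqueness computation of [2] with two different right-hand sides, and the correction in Step 2 is one step of the Lyusternik–Graves process. Showing that a residual has infimum zero and that points with small residual are close together is the pattern of Boyd and Wong's proof [3] of the contraction principle. The inequality $\delta\le\theta\delta$ is the familiar device associated with Riesz's lemma, and approximate solvability as a separate stage is studied in [4]. The change of variables adapts the textbook derivation of the implicit function theorem from the inverse function theorem. Our contribution is to arrange these ingredients so that the set-valued existence theory is not needed.

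Section 2 fixes the terminology. Section 3 states and proves the main theorem. Section 4, which is not used in that proof, derives the set-valued versions for fields with locally closed graphs; there we do use a short iteration. The other results of [2], including those on subregularity and hemiregularity, are not treated here.

Throughout, $\mathbb B$ is the closed unit ball, $\mathbb B_a(\bar x)$ is the closed ball with center $\bar x$ and radius $a$, and $d(\cdot,\Omega)$ is the distance to a set $\Omega$.

## 2 Background material

We follow the terminology of [2, 5, 10]. Let $F\colon X\rightrightarrows Y$ and $(\bar x,\bar y)\in\operatorname{gph}F$. The mapping $F$ is *metrically regular* around $(\bar x,\bar y)$ if, for some $\kappa>0$ and some neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$,

$$d\big(x,F^{-1}(y)\big)\le\kappa\, d\big(y,F(x)\big)\quad\text{for all }x\in U,\ y\in V.\tag{2.1}$$

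It is *Lipschitz-like* around this point if, for some $\ell\ge0$ and some such neighborhoods,

$$F(x)\cap V\subset F(x')+\ell\|x-x'\|\mathbb B\quad\text{for all }x,x'\in U.\tag{2.2}$$

The infima of these constants are the *exact bounds* $\operatorname{reg}F(\bar x,\bar y)$ and $\operatorname{lip}F(\bar x,\bar y)$. The only result we quote is the elementary equivalence of the two definitions [10, Theorem 1.49]: $F$ is metrically regular around $(\bar x,\bar y)$ if and only if $F^{-1}$ is Lipschitz-like around $(\bar y,\bar x)$, and then

$$\operatorname{reg}F(\bar x,\bar y)=\operatorname{lip}F^{-1}(\bar y,\bar x).\tag{2.3}$$

A mapping $s$ is a *single-valued localization* of $F$ around $(\bar x,\bar y)$ if there are neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ with $F(x)\cap V=\{s(x)\}$ for all $x\in U$. The localization is *Lipschitzian* if $s$ is Lipschitz continuous near $\bar x$. We call $F$ *strongly regular* around $(\bar x,\bar y)$ if it is metrically regular there and $F^{-1}$ has a single-valued localization around $(\bar y,\bar x)$. The following standard fact is included for completeness.

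**Lemma 2.1 (exact bounds of localizations).** *Let $s$ be a single-valued localization of $F$ around $(\bar x,\bar y)$. Then $F$ is Lipschitz-like around $(\bar x,\bar y)$ if and only if $s$ is Lipschitzian. In this case $\operatorname{lip}F(\bar x,\bar y)$ equals the infimum $\operatorname{lip}s(\bar x)$ of the Lipschitz constants of $s$ near $\bar x$.*

**Proof.** Let $F(x)\cap V=\{s(x)\}$ near $\bar x$. Any local Lipschitz constant of $s$ works in (2.2). Conversely, let (2.2) hold with constant $\ell$ on some neighborhoods. For $x$ near $\bar x$, it gives a point of $F(x)$ within $\ell\|x-\bar x\|$ of $\bar y$. This point lies in $V$ and so equals $s(x)$. Thus $s$ is continuous at $\bar x$. For $x,x'$ near $\bar x$, it then gives a point of $F(x')$ within $\ell\|x-x'\|$ of $s(x)$. This point again lies in $V$ and so equals $s(x')$. △

By (2.3) and Lemma 2.1, strong regularity of $F$ means precisely that $F^{-1}$ has a Lipschitzian single-valued localization, and $\operatorname{reg}F(\bar x,\bar y)$ is the Lipschitz modulus of that localization at $\bar y$. Since the localization is continuous, the neighborhoods defining it can be shrunk to serve also in (2.1), as the definition in [2] requires.

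A mapping $f\colon X\times Y\to Z$ is *Lipschitzian in $y$ uniformly in $x$* around $(\bar x,\bar y)$ if, for some $\eta\ge 0$,

$$\|f(x,y)-f(x,y')\|\le\eta\|y-y'\|\quad\text{for all $x$ near $\bar x$ and $y,y'$ near $\bar y$.}\tag{2.4}$$

It is *metrically regular in $x$ uniformly in $y$* around $(\bar x,\bar y)$ if, for some $\kappa>0$,

$$d\big(x,\{x'\mid f(x',y)=z\}\big)\le\kappa\|z-f(x,y)\|\quad\text{for all $(x,y,z)$ near $\big(\bar x,\bar y,f(\bar x,\bar y)\big)$.}\tag{2.5}$$

The infima of these constants are $\widehat{\operatorname{lip}}_yf(\bar x,\bar y)$ and $\widehat{\operatorname{reg}}_xf(\bar x,\bar y)$. The modulus $\widehat{\operatorname{lip}}_xf(\bar x,\bar y)$ is defined symmetrically.

## 3 Strong regularity of fields and Lipschitzian localization of solution maps

From now on we fix $(\bar x,\bar y)$ with $\bar z:=-f(\bar x,\bar y)\in Q(\bar y)$ and omit the reference points from the notation for exact bounds. By (1.2),

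$$y\in S(x)\iff z\in Q(y)\qquad\text{whenever }f(x,y)=-z.\tag{3.1}$$

The first lemma provides a parameter $x$ of this kind for each pair $(y,z)$ near $(\bar y,\bar z)$.

**Lemma 3.1 (choice of parameters).** *Let $f$ be Lipschitzian in $y$ uniformly in $x$ and metrically regular in $x$ uniformly in $y$ around $(\bar x,\bar y)$. Fix $\eta>\widehat{\operatorname{lip}}_yf$ and $\kappa>\widehat{\operatorname{reg}}_xf$. For every sufficiently small $a>0$, inequality (2.4) holds on the balls of radius $a$, and there are $b\in(0,a]$ and a mapping*

$$p\colon B\to\mathbb B_a(\bar x),\qquad B:=\mathbb B_b(\bar y)\times\mathbb B_b(\bar z),\qquad f\big(p(y,z),y\big)=-z,$$

*with the following property: for any $(y,z),(y',z')\in B$ there is $x'\in\mathbb B_a(\bar x)$ such that*

$$f(x',y')=-z'\quad\text{and}\quad\|p(y,z)-x'\|\le\kappa\big(\eta\|y-y'\|+\|z-z'\|\big).\tag{3.2}$$

**Proof.** Take $a$ so small that (2.4) holds on the balls of radius $a$, and (2.5) holds there with a constant less than $\kappa$. Suppose $f(x,y)=-z$ with $x\in\mathbb B_a(\bar x)$ and $y\in\mathbb B_a(\bar y)$. For any $(y',z')\in\mathbb B_a(\bar y)\times\mathbb B_a(\bar z)$ we then find $x'$ with $f(x',y')=-z'$ and

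$$\|x-x'\|\le\kappa\|f(x,y')+z'\|\le\kappa\big(\eta\|y-y'\|+\|z-z'\|\big).$$

Choose $b\in(0,a]$ with $3\kappa(\eta+1)b\le a$. Starting from the triple $(\bar x,\bar y,\bar z)$, we obtain for each $(y,z)\in B$ a point $p(y,z)$ within $a/3$ of $\bar x$. Starting from $(p(y,z),y,z)$, we obtain $x'$ satisfying (3.2), hence within $2a/3$ of $p(y,z)$. △

No continuity of $p$ is claimed or needed. The next theorem is [2, Theorem 4.1] without its standing assumptions that $f$ is continuous and $\operatorname{gph}Q$ is locally closed.

**Theorem 3.2 (strong regularity of fields versus Lipschitzian localization of solution maps).** *Let $f\colon X\times Y\to Z$ and $Q\colon Y\rightrightarrows Z$ act between Banach spaces, and let $\bar z:=-f(\bar x,\bar y)\in Q(\bar y)$.*

**(i)** *Suppose that $f$ is Lipschitzian in $y$ uniformly in $x$ and metrically regular in $x$ uniformly in $y$ around $(\bar x,\bar y)$. If $S$ has a Lipschitzian single-valued localization around $(\bar x,\bar y)$ and*

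$$\widehat{\operatorname{reg}}_xf\cdot\widehat{\operatorname{lip}}_yf\cdot\operatorname{lip}S<1,\tag{3.3}$$

*then $Q$ is strongly regular around $(\bar y,\bar z)$ with*

$$\operatorname{reg}Q\le\frac{\widehat{\operatorname{reg}}_xf\cdot\operatorname{lip}S}{1-\widehat{\operatorname{reg}}_xf\cdot\widehat{\operatorname{lip}}_yf\cdot\operatorname{lip}S}.\tag{3.4}$$

**(ii)** *Suppose that $f$ is Lipschitz continuous around $(\bar x,\bar y)$. If $Q$ is strongly regular around $(\bar y,\bar z)$ and*

$$\widehat{\operatorname{lip}}_yf\cdot\operatorname{reg}Q<1,\tag{3.5}$$

*then $S$ has a Lipschitzian single-valued localization around $(\bar x,\bar y)$ with*

$$\operatorname{lip}S\le\frac{\operatorname{reg}Q\cdot\widehat{\operatorname{lip}}_xf}{1-\operatorname{reg}Q\cdot\widehat{\operatorname{lip}}_yf}.\tag{3.6}$$

**Proof of (i).** Fix $\ell>\operatorname{lip}S$, $\kappa>\widehat{\operatorname{reg}}_xf$, and $\eta>\widehat{\operatorname{lip}}_yf$ such that $\theta:=\ell\kappa\eta<1$, and put $L:=\ell\kappa/(1-\theta)$. Let $s$ be the localization of $S$. Apply Lemma 3.1 with $a$ so small that $s$ is $\ell$-Lipschitzian on $\mathbb B_a(\bar x)$ and $S(x)\cap\mathbb B_a(\bar y)\subset\{s(x)\}\subset S(x)$ for all $x$ in this ball. Set $G:=B\cap\operatorname{gph}Q$.

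If $(y',z')\in G$, then the point $x'$ in (3.2) satisfies $y'=s(x')$ by (3.1). Therefore

$$\big\|s\big(p(y,z)\big)-y'\big\|\le\theta\|y-y'\|+\ell\kappa\|z-z'\|\quad\text{for all }(y,z)\in B,\ (y',z')\in G.\tag{3.7}$$

We use this inequality three times.

*Step 1: the Lipschitz estimate.* For $(y,z)\in G$, inequality (3.7) with $(y',z')=(y,z)$ gives $s(p(y,z))=y$. Substituting this back into (3.7), we get

$$\|y-y'\|\le L\|z-z'\|\quad\text{for all }(y,z),(y',z')\in G.\tag{3.8}$$

*Step 2: approximate solvability.* Put $c:=b/(3L+2)$ and fix $z\in\mathbb B_c(\bar z)$. The set

$$G_z:=\{(y',z')\in G\mid \|z'-z\|\le c\}$$

contains $(\bar y,\bar z)$. Let $\delta$ be the infimum of $\|z'-z\|$ over $G_z$. Given any $(y',z')\in G_z$, define

$$x:=p(y',z),\qquad y'':=s(x),\qquad z'':=-f(x,y'')\in Q(y'').$$

By (3.7) with $y=y'$, we have $\|y''-y'\|\le\ell\kappa\|z'-z\|\le Lc$. By (3.8), we have $\|y'-\bar y\|\le2Lc$. Thus $y''\in\mathbb B_b(\bar y)$, and (2.4) yields

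$$\|z''-z\|=\|f(x,y'')-f(x,y')\|\le\eta\|y''-y'\|\le\theta\|z'-z\|\le c.$$

In particular $\|z''-\bar z\|\le 2c\le b$, so $(y'',z'')\in G_z$ and $\delta\le\theta\|z'-z\|$. Taking the infimum over $G_z$ gives $\delta\le\theta\delta$. Hence $\delta=0$.

*Step 3: exact solvability.* By Step 2 there are $(y_k,z_k)\in G$ with $z_k\to z$. By (3.8), the sequence $(y_k)$ is Cauchy, so it converges to some $y\in\mathbb B_b(\bar y)$. Putting $(y',z')=(y_k,z_k)$ in (3.7) and letting $k\to\infty$ gives $y=s(p(y,z))\in S(p(y,z))$. By (3.1), this means that $z\in Q(y)$.

Thus $Q^{-1}(z)\cap\mathbb B_b(\bar y)$ is nonempty for every $z\in\mathbb B_c(\bar z)$. By (3.8), it is a singleton depending on $z$ with Lipschitz constant $L$. So $Q$ is strongly regular with $\operatorname{reg}Q\le L$. Letting $\ell,\kappa,\eta$ decrease to the corresponding exact bounds gives (3.4).

**Proof of (ii).** We apply (i) to an equation whose solution map is essentially $Q^{-1}$. Fix $\varepsilon>0$ and put $\lambda:=\widehat{\operatorname{lip}}_xf+\varepsilon$. Let $P$ and $W$ be two copies of $X\times Z$ with the norms

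$$\|(x,z)\|_P:=\varepsilon\|x\|+\|z\|,\qquad\|(x,w)\|_W:=(\lambda+\varepsilon)\|x\|+\|w\|.$$

Define a base $\tilde f\colon P\times Y\to W$ and a field $\tilde Q\colon Y\rightrightarrows W$ by

$$\tilde f\big((x,z),y\big):=-\big(x,\,z+f(x,y)\big),\qquad\tilde Q(y):=\{(x,w)\mid w\in f(x,y)+Q(y)\}.\tag{3.9}$$

The new parameter is $u=(x,z)$, and the reference points are $(\bar x,\bar z)\in P$, $\bar y\in Y$, and $(\bar x,0)\in W$. Writing $\tilde S$ for the new solution map, we have

$$\tilde S(x,z)=Q^{-1}(z)\qquad\text{and}\qquad\tilde Q^{-1}(x,0)=S(x).\tag{3.10}$$

Hence $\tilde S$ has a Lipschitzian single-valued localization with $\operatorname{lip}\tilde S\le\operatorname{reg}Q$. Clearly $\widehat{\operatorname{lip}}_y\tilde f=\widehat{\operatorname{lip}}_yf$. Each $\tilde f(\cdot,y)$ is a bijection that changes the first coordinate only by its sign. For $u=(x,z)$ and $u'=(x',z')$ with $x,x'$ near $\bar x$, and for $y$ near $\bar y$,

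$$\|u-u'\|_P\le(\varepsilon+\lambda)\|x-x'\|+\|z+f(x,y)-z'-f(x',y)\|=\|\tilde f(u,y)-\tilde f(u',y)\|_W.$$

Therefore $\widehat{\operatorname{reg}}_u\tilde f\le1$, and (3.5) implies (3.3) for the new equation. By (i), the mapping $\tilde Q^{-1}$ has a single-valued localization with Lipschitz modulus at most $\operatorname{reg}Q/(1-\operatorname{reg}Q\cdot\widehat{\operatorname{lip}}_yf)$. By (3.10), its restriction to $w=0$ is a single-valued localization of $S$, and

$$\operatorname{lip}S\le\frac{(\lambda+\varepsilon)\operatorname{reg}Q}{1-\operatorname{reg}Q\cdot\widehat{\operatorname{lip}}_yf}.$$

Letting $\varepsilon\downarrow0$ gives (3.6). △

**Remark 3.3 (what the proof uses).** Completeness enters only once, in Step 3, and only for the space $Y$. In the same step, (3.7) takes the place of a closed-graph assumption. For assertion (ii) alone, the classical contraction argument is equally short and also needs no closedness. The advantage of (3.9) is that the whole theorem rests on one existence argument.

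## 4 Set-valued counterparts

When $S$ is only Lipschitz-like, estimate (3.8) is unavailable and a minimizing sequence need not converge. For comparison, we show that repeating the correction of Step 2 in the standard Lyusternik–Graves manner recovers [2, Theorems 3.7 and 2.2(ii)]. The change of variables again reduces the work to one direction.

**Theorem 4.1 (metric regularity of fields versus the Lipschitz-like property of solution maps).** *In the setting of Theorem 3.2, assume in addition that $\operatorname{gph}Q$ is locally closed around $(\bar y,\bar z)$.*

**(i)** *If $f$ is as in Theorem 3.2(i), $S$ is Lipschitz-like around $(\bar x,\bar y)$, and (3.3) holds, then $Q$ is metrically regular around $(\bar y,\bar z)$ with estimate (3.4).*

**(ii)** *If $f$ is as in Theorem 3.2(ii), $Q$ is metrically regular around $(\bar y,\bar z)$, and (3.5) holds, then $S$ is Lipschitz-like around $(\bar x,\bar y)$ with estimate (3.6).*

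**Proof.** For (i), choose $\ell,\kappa,\eta,\theta,L$ as before. Apply Lemma 3.1 with $a$ so small that $S$ satisfies (2.2) with constant $\ell$ on the balls of radius $a$ and $G:=B\cap\operatorname{gph}Q$ is closed. Put $c:=b/(2L+3)$. Take $z,z_0\in\mathbb B_c(\bar z)$ and $y_0\in Q^{-1}(z_0)\cap\mathbb B_c(\bar y)$, and set $r:=\|z-z_0\|\le2c$.

Suppose that $(y_k,z_k)\in G$ satisfies

$$\|z_k-z\|\le\theta^kr\quad\text{and}\quad\|y_k-y_0\|\le L(1-\theta^k)r,\tag{4.1}$$

as is true for $k=0$. Let $x:=p(y_k,z)$. By (3.2) and (3.1), there is $x'\in\mathbb B_a(\bar x)$ with $y_k\in S(x')$ and $\|x-x'\|\le\kappa\theta^kr$. Hence there is $y_{k+1}\in S(x)$ with

$$\|y_{k+1}-y_k\|\le\ell\kappa\theta^kr=L(\theta^k-\theta^{k+1})r.$$

This gives the second inequality in (4.1) for $k+1$, so $\|y_{k+1}-\bar y\|\le(2L+1)c\le b$. By (2.4), the point $z_{k+1}:=-f(x,y_{k+1})\in Q(y_{k+1})$ satisfies the first one, so $\|z_{k+1}-\bar z\|\le3c\le b$. Thus $(y_{k+1},z_{k+1})\in G$.

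The resulting sequence converges to a point $(y,z)\in G$ with $\|y-y_0\|\le L\|z-z_0\|$. Hence $Q^{-1}$ is Lipschitz-like with constant $L$, and (2.3) gives (i).

For (ii), use (3.9) again. The mapping $\tilde S$ is Lipschitz-like with $\operatorname{lip}\tilde S\le\operatorname{reg}Q$, and the bounds for $\tilde f$ are unchanged. The graph of $\tilde Q$ is locally closed, being the preimage of $\operatorname{gph}Q$ under the locally continuous mapping $(y,x,w)\mapsto(y,w-f(x,y))$. By (i) and (2.3), the mapping $\tilde Q^{-1}$ is Lipschitz-like with the same bound as in the previous proof. Restricting it to $w=0$ and letting $\varepsilon\downarrow0$ gives (3.6). △

## References

[1] Aragón Artacho, F.J., Mordukhovich, B.S.: Metric regularity and Lipschitzian stability of parametric variational systems. Nonlinear Anal. 72, 1149–1170 (2010)

[2] Aragón Artacho, F.J., Mordukhovich, B.S.: Enhanced metric regularity and Lipschitzian properties of variational systems. J. Global Optim. 50, 145–167 (2011)

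[3] Boyd, D.W., Wong, J.S.W.: Another proof of the contraction mapping principle. Canad. Math. Bull. 11, 605–606 (1968)

[4] Cibulka, R.: On almost regular mappings. arXiv:2307.07274 (2023)

[5] Dontchev, A.L., Rockafellar, R.T.: Implicit Functions and Solution Mappings. Springer, Dordrecht (2009)

[6] Durea, M., Strugariu, R.: Filling the gap between metric regularity and fixed points: the linear openness of compositions. arXiv:1101.5959 (2011)

[7] Durea, M., Strugariu, R.: Openness stability and implicit multifunction theorems. Applications to variational systems. arXiv:1102.0415 (2011)

[8] Durea, M., Strugariu, R.: Chain rules for linear openness in metric spaces. Applications to parametric variational systems. arXiv:1106.1815 (2011)

[9] Ioffe, A.D.: Metric regularity. Theory and applications – a survey. arXiv:1505.07920 (2015)

[10] Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation, I: Basic Theory. Springer, Berlin (2006)

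[11] Robinson, S.M.: Strongly regular generalized equations. Math. Oper. Res. 5, 43–62 (1980)
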